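# Lexicographic Fairness Beyond the Worst Case: Isolation and Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

The group errors of a lexicographically minimax fair (*lexifair*) model are known to be unstable: an arbitrarily small change in the data can move them by a constant. We ask whether this instability survives when the label probabilities are perturbed at random. The answer depends on whether the model is allowed to randomize. For every class of deterministic classifiers on $N$ points, and any number of overlapping groups, polynomially many samples identify the *exact* lexifair classifier. For randomized classifiers, the lexifair model can iterate a chaotic map of the data. With $K$ disjoint groups, mixtures of one-dimensional thresholds, and perturbations of constant size, every learner needs $N^{\Omega(K)}$ samples to come within a constant of the lexifair errors. Finally, we prove that the lexifair errors of every randomized class can be attained at rate $n^{-1/2}$ for almost every choice of label probabilities. For classes of bounded VC dimension, $N^{O(K)}$ samples suffice, which matches the lower bound up to the constant in the exponent.

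## 1 Introduction

A lexifair model makes the largest group error as small as possible, then does the same for the second largest, and continues through all of the groups. Diana et al. [4] brought this criterion to supervised learning and identified an obstacle to learning it from data. Suppose that two classifiers have group errors

$$(\tfrac12+\varepsilon,\ 0.4,\ 0)\qquad\text{and}\qquad(\tfrac12-\varepsilon,\ 0.3,\ 0.2).$$

The sign of $\varepsilon$ decides which one is lexifair, and no mixture serves every group within $0.05$ of both. Since $\varepsilon$ can be too small to detect, no sample size guarantees errors close to the lexifair errors. Because of examples like this one, Diana et al. call the pointwise notion of approximation flawed, and they and later authors work with weaker notions.

The example rests on a coincidence. Two classifiers treat the worst-off group differently, yet have almost the same error on it. A little randomness in the label probabilities would separate them. Is lexifairness unstable on typical distributions, or only on carefully tuned ones?

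Randomness does not simply reduce lexifairness to minimax fairness. Classifiers that *agree* on a group tie on that group whatever its labels are, so all $K$ levels can still matter after a perturbation.

We find that the answer turns on a step that usually looks harmless. To obtain a convex problem, algorithms for fair classification, including that of [4], replace a class $\mathcal H$ by the set $\Delta\mathcal H$ of distributions over it. The two classes satisfy the same uniform convergence bounds. For lexifairness on perturbed distributions, however, their sample complexities are exponentially far apart.

### 1.1 Our Contributions

An adversary chooses a domain of $N$ points, a marginal distribution, $K$ groups, a class $\mathcal H$, and an interval of length $\sigma$ for the expected label of each point. The expected labels are then drawn independently from these intervals. In this summary the marginal is uniform, and $\sigma$, the accuracy and the confidence are constants.

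Our first result is an isolation lemma for lexifairness (Theorem 1). It implies that over *any* deterministic class, the empirical lexifair classifier is exactly lexifair on the distribution after $O(N^5\log(2K|\mathcal H|))$ samples. No relaxed definition is needed, and the dependence on the number of groups is logarithmic.

Our main result is that this fails for randomized classifiers (Theorem 2). We give instances on which every learner needs $N^{\Omega(K)}$ samples to output a mixture whose errors are within a constant of those of the lexifair mixture. The base classifiers are thresholds on a line, the groups are disjoint and of equal size, and the label noise rates are i.i.d. uniform on $[0,\frac12]$. In the construction, each of a sequence of pairs of groups stretches and folds a mixture weight fixed by the previous pair. The errors of the last two groups then depend on remote digits of a single label probability.

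Finally, we bound how bad typical instability can be (Theorem 3). For almost every choice of label probabilities, the lexifair errors over $\Delta\mathcal H$ move at most linearly under small estimation errors. The resulting sample bound is $N^{O(K)}$ for every class of bounded VC dimension when $K\le N$, and for every class when $K=O(\log N)$. If the groups overlap, this bound assumes that their $K$ population frequencies are known.

All of these results are statistical. The upper bounds solve the empirical problem exactly, and each class is compared with its own lexifair model.

### 1.2 Related Work

Lexifair learning [4] refines minimax group fairness [5, 10]. The generalization theorems of [4] concern relaxed definitions, which need not keep a model's errors near the lexifair errors. Henzinger et al. [8] study further relaxations and their behavior under bounded noise, and Hartman et al. [7] study approximate solvers. The closest work to ours is that of Abernethy, Schapire and Syed [1]. They prove that on a fixed polytope, the iterative algorithm approaches the lexicographic optimum as its optimization error vanishes. In our setting the polytope itself is estimated, and the question is how accurately it must be known. We are not aware of an earlier smoothed analysis of lexifair learning.

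Smoothed analysis is due to Spielman and Teng [14]. Perturbing every entry of a linear program typically makes its condition number polynomial [6]. Our perturbations preserve zeros, since a point affects only its own groups. Such perturbations can leave a linear system exponentially ill-conditioned [13]. Amplification alone would push a mixture weight out of its range, so our lower bound also folds it, using iterated sawtooth maps like those in Telgarsky's depth separations [16]. Brunsch and Röglin [3] bound the number of Pareto optima under zero-preserving perturbations, with an exponent that grows with the number of objectives.

The isolation lemma is due to Mulmuley, Vazirani and Vazirani [11], and Beier and Vöcking [2] developed its use in smoothed analysis. Our proof of Theorem 1 adapts Ta-Shma's injection argument [15]. Lemma 6 is a version of the generalized isolating lemma of Röglin and Teng [12] that allows weights of arbitrarily different scales.

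## 2 Model and Definitions

Let $\mathcal X$ be a set of $N$ points, covered by nonempty and possibly overlapping groups $\mathcal G_1,\dots,\mathcal G_K$. Labels lie in $\{-1,+1\}$. A distribution consists of a marginal $\mu$, with $\mu_{\min}=\min_x\mu(x)>0$, and a *bias vector* $a$, where $a_x=\mathbb E[y\mid x]$. We write $\mu_k$ for $\mu$ conditioned on $\mathcal G_k$.

Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ be nonempty. For $p\in\Delta\mathcal H$, put $p(x)=\mathbb E_{h\sim p}h(x)$. The expected zero-one loss of $p$ on group $k$ is

$$L_k(p;a)=\frac12-\frac12\sum_{x\in\mathcal G_k}\mu_k(x)\,a_x\,p(x).\tag{1}$$

We use this formula for all $a\in\mathbb R^{\mathcal X}$, and omit $a$ when it is clear. The *profile* of a model lists its $K$ group errors in nonincreasing order.

**Definition 1 (Exact and Pointwise Lexifairness).** Fix either $\mathcal H$ or $\Delta\mathcal H$ as the model class. A model is *lexifair* if its profile is lexicographically smallest in the class. Call this profile $(\gamma_1,\dots,\gamma_K)$. A model is *pointwise $\alpha$-lexifair* if, for all $j$, the $j$th entry of its profile is at most $\gamma_j+\alpha$.

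These are Definitions 1 and 2 of [4] at level $K$.

**Definition 2 (Smooth Instance).** Let $0<\sigma\le1$. A *$\sigma$-smooth instance* specifies $\mathcal X$, $\mu$, the groups, $\mathcal H$, and an interval $I_x\subseteq[-1,1]$ of length $\sigma$ for every $x$. The bias vector $a$ is drawn uniformly from $\prod_x I_x$. The learner then receives $n$ i.i.d. examples from $(\mu,a)$.

Probabilities are over both $a$ and the sample, and $\alpha,\delta\in(0,1)$ throughout. We will use the following cancellation property of profiles.

**Fact 1.** *Suppose $v,v'\in\mathbb R^K$ agree outside a set $D$, and $\max_{k\in D}v_k<\max_{k\in D}v'_k$. After sorting in nonincreasing order, $v$ is lexicographically smaller than $v'$.*

Indeed, let $t=\max_{k\in D}v'_k$. The two vectors have the same entries above $t$, and $v'$ has more entries equal to $t$.

## 3 Deterministic Classifiers: Isolation

Two profiles can share a long prefix, so we cannot expect a gap at any fixed level. Instead we compare classifiers only on the groups where they disagree. For $g\ne h$, let $D(g,h)$ be the set of groups containing a point $x$ with $g(x)\neq h(x)$.

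**Definition 3 (Margin).** A classifier $h\in\mathcal H$ has *margin $\kappa$* if every other $g\in\mathcal H$ satisfies
$$\max_{k\in D(g,h)}L_k(g)\ \ge\ \max_{k\in D(g,h)}L_k(h)+\kappa .$$

By Fact 1, a lexifair classifier has margin $0$, and a classifier with positive margin is the only lexifair classifier.

**Theorem 1 (Isolation for Lexifairness).** *In every $\sigma$-smooth instance, and for every $0<\varepsilon<\sigma/2$, with probability at least $1-2N\varepsilon/\sigma$ some classifier has margin $\varepsilon\mu_{\min}$.*

*Proof.* Suppose $h$ is lexifair at $a$, and regard $h$ as a vector in $\{-1,+1\}^{\mathcal X}$. By (1), for all $g$ and $k$,
$$L_k(g;a+\varepsilon h)=L_k(g;a)-\frac\varepsilon2+\varepsilon\,\mu_k(\{x:g(x)\ne h(x)\}).$$
The last term is zero for $g=h$. For $g\ne h$ it is at least $\varepsilon\mu_{\min}$ on every $k\in D(g,h)$. Hence $h$ has margin $\varepsilon\mu_{\min}$ at $a+\varepsilon h$.

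Let $B=\prod_xI_x$, and obtain $B'$ by removing length $\varepsilon$ from both ends of each interval. Partition $B'$ into sets $B'_h$ according to the lexifair classifier, breaking ties in a fixed order. The translates $B'_h+\varepsilon h$ lie in $B$. They are disjoint, since $h$ is the only lexifair classifier on its translate. The margin condition therefore holds on a subset of $B$ of relative volume at least $(1-2\varepsilon/\sigma)^N\ge1-2N\varepsilon/\sigma$. ∎

**Corollary 1 (Exact Recovery).** *There is an absolute constant $C$ such that, in every $\sigma$-smooth instance, if*
$$n\ \ge\ \frac{C\,N^2\log(2K|\mathcal H|/\delta)}{\sigma^2\delta^2\mu_{\min}^3},$$
*then with probability at least $1-\delta$ the lexifair classifier in $\mathcal H$ is unique, and is the same on the sample as on the distribution.*

*Proof.* With probability at least $1-\delta/2$, some $h$ has margin $\kappa=\sigma\delta\mu_{\min}/(4N)$. By Chernoff and Hoeffding bounds, with probability at least $1-\delta/2$ every group receives at least $n\mu_{\min}/2$ examples and all $K|\mathcal H|$ empirical errors are within $\kappa/3$ of the true errors. For any $g\ne h$, the empirical errors of $g$ and $h$ are equal outside $D(g,h)$. Inside $D(g,h)$, the largest empirical error of $h$ is smaller than that of $g$. Apply Fact 1. ∎

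## 4 Randomized Classifiers: Chaos

The proof of Theorem 1 uses $h(x)^2=1$, which fails for mixtures. We now show that no comparable guarantee holds for them.

**Theorem 2 (Lower Bound for Randomized Thresholds).** *For all integers $m\ge K\ge164$, there is a $1$-smooth instance with $N=Km^{22}$ points, a uniform marginal, $K$ disjoint groups of equal size, and a class $\mathcal H$ of thresholds on a real-valued score, with the following property. Any learner that outputs a model in $\Delta\mathcal H$ from at most $m^{K/20}$ examples returns a pointwise $\alpha$-lexifair model with probability at most*
$$680\,\alpha+O(1/m).$$
*This holds even if the learner is told the instance and all but one coordinate of $a$.*

Note that $m^{K/20}\ge N^{K/460}$. We have not optimized the constants. On these same instances, Corollary 1 recovers the lexifair *deterministic* threshold from $O(N^5\log N)$ examples.

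All implied constants in this section are absolute, so we may assume that $m$ is large.

### 4.1 Realizing Affine Errors

Let $J=\lfloor K/4\rfloor-1\ge40$ and $R=J(m+1)+1$. Every point has a score in $\{1,\dots,R+1\}$. For each $t$ in this range, $\mathcal H$ contains the classifier that predicts $+1$ exactly on scores at least $t$.

A mixture is described by the probabilities $f_s$ of predicting $+1$ at score $s$. The feasible vectors are exactly those with
$$0\le f_1\le\dots\le f_R\le f_{R+1}=1.$$
Put $z_s=2f_s-1$. Since $z_{R+1}=1$, every affine function of the mixture has a unique expression $\sum_s c_sz_s$. We define its norm to be $\sum_s|c_s|$.

By placing many points at each score, we can make the group errors close to prescribed affine functions despite the perturbation.

**Lemma 1 (Realization).** *Let $\ell_1,\dots,\ell_K$ be affine functions with $\|\ell_k-\frac12\|\le\frac7{32}$. There is a $1$-smooth instance with a uniform marginal and disjoint groups of $m^{22}$ points each, in which $L_k$ involves only variables that occur in $\ell_k$.*

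*Moreover, any chosen group contains a point of score $R+1$ whose bias $u$ is uniform on $[0,1]$, such that with probability at least $1-4/m$ over the other biases,*
$$\|L_k-\ell_k\|\le m^{-8}\qquad\text{for all }k\text{ and all }u\in[0,1].\tag2$$

The proof is in Appendix A. We call $u$ the *seed*. It affects only the constant term of its group's error, to which it contributes $-u/(2m^{22})$.

### 4.2 The Construction

Change variables by setting $r=f_R$ and
$$\xi_{j,i}=2J f_{j(m+1)-i}-(j-1)\qquad(1\le j\le J,\ 0\le i\le m).$$
With the convention $\xi_{0,0}=1$, the feasibility constraints become
$$\xi_{j,0}\ge\xi_{j,1}\ge\dots\ge\xi_{j,m}\ge\xi_{j-1,0}-1,\qquad \frac{\xi_{J,0}+J-1}{2J}\le r\le1 .$$
We call $(\xi_{j,1},\dots,\xi_{j,m})$ *block $j$*. Its *output* is the alternating sum
$$o_j=\sum_{i=1}^m(-1)^{i-1}\xi_{j,i},$$
and we set $o_0=\frac12$. If the variables of a block rise from $0$ to $1$ one after another, its output crosses $[0,1]$ a total of $m$ times.

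Consider the following $2J+1$ pairs of affine functions, in the order listed.

- **Pins**, for $j=1,\dots,J$: $\quad\pm(\xi_{j,0}-1)$.
- **Folds**, for $j=1,\dots,J$: $\displaystyle\quad\sum_{i=1}^m\frac{i}{2m}\xi_{j,i}\ \pm\Big(\sum_{i=1}^m\xi_{j,i}-\frac m4-\frac m2o_{j-1}\Big)$.
- **Readout**: $\quad\pm\big(r-\frac58-\frac14o_J\big)$.

Let $\beta_t=\frac58-\frac t{8K}$. For each function $\varphi$ in the $t$th pair, create a group with target error $\beta_t+m^{-5}\varphi$. Add two *final groups* with target errors
$$\frac{13}{32}+\frac r{16}\qquad\text{and}\qquad\frac{11}{32}-\frac r{16}.$$
At most three more groups are needed to reach $K$, and we give them the constant target $\frac{11}{16}$.

Since $\|\xi_{j,i}\|\le2J\le m/2$, every $\varphi$ above has norm at most $m^3$. All targets therefore satisfy the hypothesis of Lemma 1. We apply the lemma with the seed in the "$+$" group of the first fold. From now on, we fix the other biases so that (2) holds.

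### 4.3 The Lexifair Mixture

**Lemma 2 (Stretching and Folding).** *There are continuous piecewise affine maps $\Psi_1,\dots,\Psi_J$ on $[1,m-1]$, independent of $u$, such that the value $r^*(u)$ of $r$ in the lexifair mixture is given by*
$$\tau_{j+1}=\Psi_j(\tau_j)\quad(j<J),\qquad r^*(u)=\Psi_J(\tau_J).$$
*Here all $\tau_j$ lie in $[1,m-1]$, and:*

1. *$\tau_1$ is an affine function of $u$ with slope $m^{-17}/4$.*
2. *The breakpoints of each $\Psi_j$ are at least $\frac12$ apart.*
3. *For $j<J$, all slopes of $\Psi_j$ have absolute value $\frac m2(1+O(m^{-3}))$. All slopes of $\Psi_J$ have absolute value at least $\frac15$.*

*Proof.* For every mixture, both errors in the $t$th pair are within $2m^{-2}$ of $\beta_t$. The $\beta_t$ are at least $1/(8m)$ apart. Thus every profile lists first the constant groups, then the pairs in order, and then the two final groups.

We may therefore process the pairs in order, minimizing the larger error in each. We will see that this fixes every variable on which the pair depends, so it fixes the smaller error too.

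We work with the rescaled errors $m^5(L_k-\beta_t)$. Each $z_s$ is an affine function of at most one of the variables $\xi_{j,i},r$, with bounded coefficients. So by (2), the coefficients of a rescaled error in these variables are within $O(m^{-3})$ of those of the corresponding $\varphi$.

*Pins.* The two errors in pin $j$ depend only on $\xi_{j,0}$. One increases and the other decreases, and they cross at a value $1+O(m^{-3})$ that is independent of $u$. These values are simultaneously feasible, so the lexifair mixture takes them.

The remaining constraints do not couple different blocks. Block $j$ ranges over the nonincreasing vectors in a box $[\mathrm{lo}_j,\mathrm{hi}_j]^m$, where $\mathrm{lo}_j=O(m^{-3})$ and $\mathrm{hi}_j=1+O(m^{-3})$.

*Folds.* Suppose the blocks before $j$ are fixed. Taking the half-sum and half-difference of the two rescaled errors in fold $j$, we can write the larger one as
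$$\text{const}+\sum_ie_i\,\xi_{j,i}+\Big|\sum_id_i\,\xi_{j,i}-\tau_j\Big|,\tag3$$
where $e_i=\frac i{2m}+O(m^{-3})$ and $d_i=1+O(m^{-3})$ do not depend on $u$.

For $j=1$, we have $\tau_1=\frac m2+O(m^{-3})$, and $\tau_1$ is affine in $u$ with slope $m^5/(4m^{22})$. For $j\geq2$, $\tau_j$ is an affine function of block $j-1$. Its coefficients are independent of $u$, and are within $O(m^{-3})$ of those of $\frac m4+\frac m2o_{j-1}$.

The ratios $e_i/d_i$ lie in $(0,1)$ and strictly increase with $i$. Fix an attainable value $\tau$ of $\sum_id_i\xi_{j,i}$. The unique minimizer of $\sum_ie_i\xi_{j,i}$ over the box is then the greedy solution: start with all variables at $\mathrm{lo}_j$, raise $\xi_{j,1}$ to $\mathrm{hi}_j$, then raise $\xi_{j,2}$, and continue until $\tau$ is reached. This solution is nonincreasing in $i$, so it is feasible. Its cost has slopes in $(0,1)$ as a function of $\tau$.

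Hence (3) is uniquely minimized by the greedy solution with $\tau=\tau_j$, provided that $\tau_j$ is attainable. Every value in $[1,m-1]$ is attainable. The alternating sum of a nonincreasing sequence in $[0,1]$ lies in $[0,1]$, so a greedy solution has $o_j$ within $O(m^{-2})$ of $[0,1]$. It follows that $\tau_{j+1}\in[\frac m4-1,\frac{3m}4+1]$, and the induction continues.

The greedy solution is a continuous piecewise affine function of $\tau_j$. Its $i$th piece has length $d_i(\mathrm{hi}_j-\mathrm{lo}_j)\ge\frac12$. On this piece only $\xi_{j,i}$ moves, at rate $1/d_i$. Therefore $\tau_{j+1}$ has slope
$$\big((-1)^{i-1}\tfrac m2+O(m^{-3})\big)/d_i$$
as a function of $\tau_j$. This defines $\Psi_j$ for $j<J$.

*Readout.* Once block $J$ is fixed, one readout error increases in $r$ and the other decreases. They cross at an affine function of block $J$, each of whose coefficients is within $O(m^{-3})$ of the corresponding coefficient of $\frac58+\frac14o_J$. The crossing lies in $[0.6,0.9]$, so it is feasible and equals $r^*(u)$. As a function of $\tau_J$, it has the same pieces as the greedy solution, with slopes $\pm\frac14+O(m^{-3})$. This defines $\Psi_J$. ∎

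### 4.4 Proof of Theorem 2

We first show that $r^*(u)$ remains spread out even when $u$ is confined to a tiny interval.

Let $\omega_j=\frac14m^{-17}(m/2)^{j-1}$. Since $J\le m$, Lemma 2 shows that every slope of $u\mapsto\tau_j$ has absolute value between $\omega_j/2$ and $2\omega_j$. Let $P_j$ be the number of affine pieces of this map on $[0,1]$. A piece whose image has length $\lambda$ is cut by $\Psi_j$ into at most $2\lambda+2$ pieces. Hence $P_1=1$ and $P_{j+1}\le2P_j+4\omega_j$, which gives
$$P_J\le2^{J-1}+8\omega_{J-1}\le9\omega_{J-1}=18\,\omega_J/m.$$
The second inequality uses $J\ge40$ and $m/4\ge\sqrt m$.

Divide $[0,1]$ into $T=\lfloor\omega_J/2\rfloor$ equal intervals. Using $m/2\ge m^{3/4}$ and $J\ge\max\{40,K/5\}$, we get
$$T\ \ge\ \omega_J/4\ \ge\ m^{-18+3(J-1)/4}\ \ge\ m^{1+J/4}\ \ge\ m^{1+K/20}.$$
Call an interval *regular* if $\tau_J$ is affine on it. The fraction of intervals that are not regular is at most $P_J/T\le72/m$.

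Condition on $u$ lying in a regular interval $I$. Then $\tau_J$ is uniform on an interval of length $\lambda\ge\omega_J/(2T)\ge1$. That interval meets at most $2\lambda+2$ pieces of $\Psi_J$, each with slope at least $\frac15$ in absolute value. So the conditional density of $r^*(u)$ is at most
$$5(2\lambda+2)/\lambda\le20.\tag4$$

Now consider a learner, and let $\hat r$ be the value of $r$ in its output. The two final groups always occupy the last two positions of the profile, in the same order. Their errors depend only on $r$, with slopes at least $\frac1{17}$ and at most $-\frac1{17}$ respectively. Pointwise $\alpha$-lexifairness therefore requires $|\hat r-r^*(u)|\le17\alpha$.

Suppose we generate the learner's sample using the left endpoint of $I$ in place of $u$. This changes the law of $n\le m^{K/20}$ examples by at most $n/T\le1/m$ in total variation. It also makes $\hat r$ independent of $u$ given $I$. By (4), the event $|\hat r-r^*(u)|\le17\alpha$ then has probability at most $20\cdot34\alpha$.

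Adding the probabilities that (2) fails and that $I$ is not regular, the learner succeeds with probability at most $680\alpha+77/m$. ∎

## 5 Generalization for Randomized Classifiers

We return to an arbitrary instance. The error vectors of the models in $\Delta\mathcal H$ form a polytope in $\mathbb R^K$. A nonempty compact convex set has a unique point with lexicographically optimal sorted coordinates [1, Theorem 2]. So all lexifair mixtures at $a$ have the same unsorted error vector, which we call $v(a)$.

**Theorem 3 (Smoothed Stability).** *Fix a $\sigma$-smooth instance and let $q=\min\{|\mathcal H|,2^K\}$. There is a number*
$$1\le\Lambda\le\Big(\frac{2qKN}{\sigma\delta}\Big)^{O(K)}$$
*such that, with probability at least $1-\delta$ over $a$,*
$$\|v(a')-v(a)\|_\infty\le\Lambda\|a'-a\|_\infty\qquad\text{whenever }\|a'-a\|_\infty\le1/\Lambda.$$

The proof uses three lemmas, which are proved in Appendix B. The first expresses a lexifair mixture as the solution of a small linear system.

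A *candidate* consists of a nonempty set $A\subseteq\mathcal H$ with $|A|\le K$, together with a list of $|A|-1$ pairs $(k,k')$ of groups. It defines a square linear system in $(p_h)_{h\in A}$:
$$\sum_{h\in A}p_h=1,\qquad\sum_{h\in A}p_h\big(L_k(h;a)-L_{k'}(h;a)\big)=0\quad\text{for each listed pair}.$$
The candidate is *feasible at $a$* if this system is nonsingular and its solution is nonnegative.

**Lemma 3 (Candidates).** *For every $a\in\mathbb R^{\mathcal X}$, some feasible candidate has a solution that is lexifair in $\Delta\mathcal H$ and has support exactly $A$.*

There may be exponentially many classifiers, but few of them matter near a typical $a$. Given an integer $Q$, divide $\prod_xI_x$ into cubical *cells* of side $\sigma/Q$.

**Lemma 4 (Localization).** *There are integers $Q,U\le(2qN/(\sigma\delta))^{O(K)}$ such that, with probability at least $1-\delta/2$, the cell containing $a$ has the following property. There is a list of at most $U$ subsets of $\mathcal H$, determined by the cell, which contains every support of size at most $K$ of a mixture that is lexifair at some $a'$ within $\ell_\infty$-distance $1/Q$ of the cell.*

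The last lemma is an elementary estimate of a standard kind.

**Lemma 5 (Relative Stability of Polynomials).** *Let $F$ be a nonzero polynomial of degree at most $d$ on $\mathbb R^N$, let $a$ be uniform in an axis-parallel cube of side $\rho$, and let $\Gamma>0$. With probability at least $1-2d^2(N+1)^d/(\Gamma\rho)$, we have $F(a)\ne0$ and*
$$|F(a+t)-F(a)|\le2\Gamma N\|t\|_\infty|F(a)|\qquad\text{whenever }\Gamma N\|t\|_\infty\le1.$$

*Proof of Theorem 3.* Condition on a cell with the property in Lemma 4. Then $a$ is uniform in this cell, and at most $W=UK^{2K}$ candidates have their set $A$ in its list. We consider only these candidates.

By Cramer's rule, a candidate has weights $p_h=F_h/F$ and group errors $E_k/F$. Here $F$ is the determinant of its system, and $F,F_h,E_k$ are polynomials in $a$ of degree at most $K$. Collect all these polynomials. For every two candidates, possibly equal, and all groups $k,k'$, also collect $E_kF'-E'_{k'}F$. This gives at most $4K^2W^2$ polynomials of degree at most $2K$.

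Their signs determine which candidates are feasible. They also determine how any two group errors of feasible candidates compare, and hence which feasible candidates have the smallest profile.

Apply Lemma 5 to each of these polynomials that is not identically zero, with
$$\Gamma=\frac{64K^4W^2(N+1)^{2K}Q}{\sigma\delta}.$$
The total failure probability is at most $\delta/2$. Set $\Lambda=8\Gamma N\ge Q$.

Suppose $\|a'-a\|_\infty\le1/\Lambda$, and put $\eta=2\Gamma N\|a'-a\|_\infty\le\frac14$. Between $a$ and $a'$, every polynomial in the collection changes by a factor in $[1-\eta,1+\eta]$. In particular, no sign changes. By Lemmas 3 and 4, one candidate is therefore lexifair at both $a$ and $a'$. Its errors $E_k/F$ lie in $[0,1]$ at $a$, and their relative change is at most
$$\frac{2\eta}{1-\eta}\le3\eta\le\Lambda\|a'-a\|_\infty.\qquad∎$$

To obtain a sample bound, estimate the errors by
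$$\hat L_k(p)=\frac12-\frac1{2n\,\mu(\mathcal G_k)}\sum_{i:\,x_i\in\mathcal G_k}y_i\,p(x_i).$$
This uses only the sample and the group frequencies $\mu(\mathcal G_k)$.

**Corollary 2 (Pointwise Generalization).** *There is an absolute constant $C$ such that, in every $\sigma$-smooth instance, if*
$$n\ \ge\ \frac1{\alpha^2\mu_{\min}^2}\Big(\frac{2qKN}{\sigma\delta}\Big)^{CK},$$
*then with probability at least $1-\delta$, every $\hat p\in\Delta\mathcal H$ that is lexifair for $\hat L$ satisfies $|L_k(\hat p)-v_k(a)|\le\alpha$ for all $k$. In particular, $\hat p$ is pointwise $\alpha$-lexifair. If the groups are disjoint, the same holds for the ordinary empirical errors, with no knowledge of $\mu$.*

*Proof.* Take $\Lambda$ from Theorem 3 with failure probability $\delta/2$. Put $\hat a_x=\frac1{n\mu(x)}\sum_{i:x_i=x}y_i$, so that $\hat L_k(p)=L_k(p;\hat a)$. By Hoeffding's inequality, with probability at least $1-\delta/4$,
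$$\|\hat a-a\|_\infty\le\mu_{\min}^{-1}\sqrt{2\log(8N/\delta)/n}.$$
For large $C$, this is at most $\alpha/(2\Lambda)$. Since $L_k(\hat p;\hat a)=v_k(\hat a)$, we obtain
$$|L_k(\hat p;a)-v_k(a)|\le(\tfrac12+\Lambda)\|\hat a-a\|_\infty\le\alpha.$$
Sorting does not increase $\ell_\infty$-distance, so $\hat p$ is pointwise $\alpha$-lexifair.

Suppose the groups are disjoint and group $k$ receives $n_k$ examples. The ordinary empirical errors arise by multiplying $\hat a_x$ by $n\mu(\mathcal G_k)/n_k$ for $x\in\mathcal G_k$. With probability at least $1-\delta/4$, all these factors are $1+O\big(\mu_{\min}^{-1}\sqrt{\log(8N/\delta)/n}\big)$. The same argument then applies with a larger $C$. ∎

The instances of Theorem 2 have $|\mathcal H|\le N$. For small constant $\alpha$ and $\delta$ and large $m$, their sample complexity is therefore $N^{\Theta(K)}$. For arbitrary classes, our upper bound has an additional factor $2^{O(K^2)}$, and we do not know whether it is needed.

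## A Proofs from Section 4

**Proof of Lemma 1.** Let $M=m^{22}$, and write $\ell_k-\frac12=\sum_sc_sz_s$. Give group $k$ exactly $\lfloor4M|c_s|\rfloor$ points of score $s$. Their interval is $[0,1]$ if $c_s<0$, and $[-1,0]$ if $c_s>0$. This uses at most $7M/8$ points.

Give the remaining points of the group score $R+1$, alternating between the intervals $[0,1]$ and $[-1,0]$. The seed is the bias of one of these remaining points with interval $[0,1]$. By construction, $L_k$ involves only variables that occur in $\ell_k$.

By (1), a point $x$ of score $s$ contributes $-a_xz_s/(2M)$ to $L_k$, and $\mathbb Ea_x=\pm\frac12$. Hence $\|\mathbb EL_k-\ell_k\|\le(R+2)/(4M)$.

Let $\tilde L_k$ be $L_k$ with the seed replaced by its mean, and let $n_s$ be the number of points of score $s$ in group $k$. Each bias has variance $\frac1{12}$, and $R+1\le m^2$. By Cauchy–Schwarz,
$$\mathbb E\|\tilde L_k-\mathbb EL_k\|\le\sum_s\frac{\sqrt{n_s/12}}{2M}\le\sqrt{\frac{R+1}M}\le m^{-10}.$$
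Since $K\le m$, Markov's inequality shows that $\sum_k\|\tilde L_k-\mathbb EL_k\|\le m^{-8}/4$ with probability at least $1-4/m$. This event does not involve the seed, and restoring any value of the seed changes the norm by at most $1/(4M)$. The three errors sum to less than $m^{-8}$. ∎

## B Proofs from Section 5

**Proof of Lemma 3.** Let $p$ be a lexifair mixture whose support $A$ is as small as possible. Consider the system on $\mathbb R^A$ consisting of the normalization equation and the equations for all pairs of groups that tie under $p$. We claim that $p$ is its only solution.

Otherwise there is a line of solutions $p+t\theta$ with $\theta\neq0$. For small $|t|$ these are mixtures, and the ties and strict inequalities among their group errors are the same as for $p$. Their profile is therefore affine in $t$. It is lexicographically smallest at $t=0$, so it is constant. Thus every group error is constant along the line. Since $\sum_h\theta_h=0$, we can move along the line until a weight vanishes, contradicting the choice of $A$.

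The system therefore has rank $|A|$. The tie equations have rank at most $K-1$, so $|A|\le K$. Extend the normalization equation to a basis of the rows to obtain the candidate. ∎

To prove Lemma 4, we need an isolation statement for weighted errors. Given $w\in\mathbb R_{>0}^{\mathcal X}$, order the points by decreasing weight, breaking ties in a fixed way, and define the cost
$$c(h)=-\sum_xw_xa_xh(x).$$
Call $h\in\mathcal H$ *$\varepsilon$-good for $(w,a)$* if
$$c(h)\le c(g)+\varepsilon w_x$$
for every point $x$ and every $g\in\mathcal H$ that agrees with $h$ on all points before $x$.

A *branch point* is the first point of disagreement of some two good classifiers. If there are $b$ branch points, there are at most $2^b$ good classifiers.

**Lemma 6 (Few Branch Points).** *Fix $w$, and let $a$ be drawn as in a $\sigma$-smooth instance. The $\varepsilon$-good classifiers have at least $b$ branch points with probability at most $(2^bN\varepsilon/\sigma)^b$.*

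*Proof.* We first show:

$(*)$ If $h$ is good, $c(g)\le c(h)$, and $g$ first differs from $h$ at $x'$, then $x'$ is a branch point.

Let $g'$ be a cheapest classifier that agrees with $g$ up to and including $x'$. It satisfies the goodness condition at points after $x'$ by this choice. It satisfies the condition at all other points because it agrees with $h$ before $x'$ and $c(g')\le c(h)$. So $g'$ is good, which proves $(*)$.

Suppose $x_1,\dots,x_b$ are the first $b$ branch points. For each $i$, take good classifiers $h,h'$ that first differ at $x_i$. Let $\pi$ be their common pattern on $x_1,\dots,x_{i-1}$, let $\mathcal H_\pi$ be the set of classifiers with this pattern, and let $g$ be cheapest in $\mathcal H_\pi$.

If $g$ differed from $h$ before $x_i$, then $(*)$ would give a branch point before $x_i$ other than $x_1,\dots,x_{i-1}$. So $g$ agrees with $h$ and $h'$ before $x_i$. By goodness, both $c(h)$ and $c(h')$ are at most $c(g)+\varepsilon w_{x_i}$.

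Thus the following event $\mathcal E_i$ holds: for some pattern $\pi$ on $x_1,\dots,x_{i-1}$, both labels of $x_i$ occur in $\mathcal H_\pi$, and the minimum costs for the two labels differ by at most $\varepsilon w_{x_i}$.

Now fix any sequence $x_1,\dots,x_b$ that is increasing in our order. For fixed $\pi$, the difference of the two minima is $-2w_{x_i}a_{x_i}$ plus a quantity that does not depend on $a_{x_1},\dots,a_{x_i}$. So $\mathcal E_i$ does not depend on $a_{x_1},\dots,a_{x_{i-1}}$. Given all coordinates other than $a_{x_1},\dots,a_{x_i}$, it confines $a_{x_i}$ to at most $2^{i-1}$ intervals of length $\varepsilon$.

Reveal the coordinates outside the sequence, and then $a_{x_b},\dots,a_{x_1}$ in that order. All $b$ events hold with probability at most $\prod_i(2^{i-1}\varepsilon/\sigma)$. A union bound over at most $N^b$ sequences completes the proof. ∎

**Proof of Lemma 4.** If $|\mathcal H|\le2^K$, take $Q=1$ and list all nonempty subsets of size at most $K$. There are at most $|\mathcal H|^K$ of them. Otherwise $q=2^K$, and we take
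$$Q=\big\lceil384\cdot16^KN^6/(\sigma^2\delta)\big\rceil.$$

*Step 1: weighted errors.* Every Pareto-minimal point of a polytope minimizes some linear function with strictly positive coefficients [9]. A lexifair mixture at $a'$ is Pareto minimal, so it minimizes $\sum_k\lambda_kL_k(\cdot\,;a')$ for some $\lambda\in\mathbb R^K_{>0}$. Every classifier in its support then minimizes the cost $c$ for $(w(\lambda),a')$, where
$$w_x(\lambda)=\sum_{k:\,x\in\mathcal G_k}\lambda_k\mu_k(x)>0.$$

*Step 2: representative weights.* Consider the linear forms $w_{x'}(\lambda)-\frac tQw_x(\lambda)$, for $x,x'\in\mathcal X$ and $t\in\{1,\dots,Q\}$. Any $s$ linear forms on $\mathbb R^K$ have at most $\sum_{i\le K}2^i\binom si\le(2s+1)^K$ sign patterns, where zero counts as a sign. So our forms have at most $(3N^2Q)^K$ patterns.

Choose one representative $\bar w$ for each pattern realized by a positive $\lambda$. A weight vector $w=w(\lambda)$ and its representative order the points in the same way. Moreover, if $x'$ equals or follows $x$, then $w_{x'}/w_x$ and $\bar w_{x'}/\bar w_x$ lie in $(0,1]$ and differ by at most $1/Q$.

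*Step 3: minimizers are good.* Let $\bar a$ be the center of the cell containing $a$, and let $a'$ be within $1/Q$ of this cell. Then $\|a'-\bar a\|_\infty\le2/Q$ and $\|\bar a\|_\infty\le1$. If $g$ and $h$ agree before $x$, their costs for $(w,a')$ satisfy
$$\frac{c(h)-c(g)}{w_x}=\sum_{x'\text{ from }x\text{ on}}\frac{w_{x'}}{w_x}\,a'_{x'}\big(g(x')-h(x')\big).$$
Replacing $(w,a')$ by $(\bar w,\bar a)$ changes this expression by at most $6N/Q$. So every minimizer for $(w,a')$ belongs to the set $\mathcal S_{\bar w}$ of classifiers that are $(6N/Q)$-good for $(\bar w,\bar a)$. This set depends only on $\bar w$ and the cell. By the same identity, its members are $(8N/Q)$-good for $(\bar w,a)$.

*Step 4: counting.* Apply Lemma 6 to every representative, with $\varepsilon=8N/Q$ and $b=2K$. The probability that some $\mathcal S_{\bar w}$ has more than $4^K$ members is at most
$$(3N^2Q)^K\Big(\frac{8\cdot4^KN^2}{Q\sigma}\Big)^{2K}=\Big(\frac{192\cdot16^KN^6}{Q\sigma^2}\Big)^K\le\frac\delta2 .$$
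Outside this event, list all nonempty subsets of size at most $K$ of each $\mathcal S_{\bar w}$. By Steps 1 and 3, the list contains every required support. Its length is at most $U=(3N^2Q)^K4^{K^2}$, which is of the claimed size. ∎

**Proof of Lemma 5.** Almost surely, no nonzero partial derivative of $F$, including $F$ itself, vanishes at $a$.

Fix a nonzero partial derivative $G$ of order less than $d$, and a coordinate $x$. Condition on the other coordinates. Almost surely, $G$ is then a nonzero polynomial in $a_x$, with at most $d$ complex roots $\zeta_i$, and
$$\Big|\frac{\partial_xG}{G}\Big|\le\sum_i\frac1{|a_x-\zeta_i|}.$$
This exceeds $\Gamma$ only if $a_x$ is within $d/\Gamma$ of the real part of a root, which has probability at most $2d^2/(\Gamma\rho)$. There are at most $(N+1)^d$ pairs $(G,x)$.

If none of these events occurs, induction on the order of the derivative gives $|\partial^\nu F(a)|\le\Gamma^{|\nu|}|F(a)|$ for every multi-index $\nu$. Taylor's formula now yields
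$$|F(a+t)-F(a)|\le\big(e^{\Gamma\|t\|_1}-1\big)|F(a)|.$$
The lemma follows from $\|t\|_1\le N\|t\|_\infty$ and $e^s-1\le2s$ for $s\in[0,1]$. ∎
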